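\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ent}{\operatorname{ent}}

\title{Scenes of Positive Entropy That Cannot Be Learned from\\ Noisy Fixations Along a Hidden Planar Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network that predicts its next fixation is expected to assemble the scene from what it has seen, even when it is not told how the eye moved. We examine this expectation in the model of scenery reconstruction. The scene is a coloring of $\Z^2$, the gaze is a hidden simple random walk, and each fixation reports the local color through a finite channel with positive entries. For every such channel, however small its noise, we construct a family of two-color scenes with positive entropy per site whose complete, infinite records are all within a bounded Kullback--Leibler divergence of one another. If the contrast of the channel is low enough, the entropy can be within $\epsilon$ of the maximum and the divergence below $\epsilon$. Thus the gaze visits every site infinitely often, yet no network ever acquires more than a constant amount of information about a scene from this family. If the eye movements are supplied and the colors have distinct observation laws, the same fixations determine the whole scene. The proof is a renormalization that removes the most visible differences between scenes at each scale, at a summable cost in entropy. The scenes are specially constructed, and the noise-free case is not covered.
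\end{abstract}

\section{Introduction}

The eye samples a scene one small region at a time, and the visual system has to work out how these samples fit together. It can draw on two sources. One is a copy of the motor command, known as the efference copy. The other is the content of the images. Their relative roles are a long-standing question in the study of visual stability \cite{wurtz}.

Predictive models give this question a computational form. The recurrent joint embedding predictive architecture (R-JEPA) of Velarde and Parra \cite{vp} learns to predict the embedding of the next fixated patch. Its authors expect this task to produce a representation of the whole scene. The architecture has a pathway for actions, but the implemented network omits it and receives only the patches. Related networks, with and without a saccade input, have since been compared empirically \cite{gpn}. Bayesian decoders that estimate an image together with an unknown random drift of the eye have also been proposed \cite{burak}. One might expect that missing actions only slow learning down, as long as the scene has enough detail to provide landmarks and the gaze keeps returning to them.

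In probability theory, recovering a coloring from the colors seen along a hidden random walk is called scenery reconstruction; see \cite{dhs} for a survey. The known results for independent colors support this expectation. Almost every pair of scenes can be distinguished in one and two dimensions \cite{bk}. On the line, almost every two-color scene can be reconstructed \cite{matzinger}, and reconstruction tolerates a small rate of errors \cite{mr}. In the plane, L\"owe and Matzinger \cite{lm} proved reconstruction for sufficiently many colors and no noise.

There are also negative results, and these are closest to ours. Lindenstrauss \cite{lindenstrauss} constructed uncountably many scenes on the line that cannot be distinguished even without noise. Certain highly structured colorings produce exactly the same law of observations \cite{fty,gg}. The results on random coin tossing in \cite{hk,lpp} imply that a planar walk cannot detect a single weak defect with certainty. We know of no earlier family of indistinguishable scenes, on the line or in the plane and for an informative channel, whose information content is proportional to its volume.

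In this work we construct such families in the plane. Our first contribution is that they exist at every positive noise level, and that at low contrast they can have almost maximal entropy. They are indistinguishable in a strong sense, since the divergence between entire infinite records is bounded uniformly over the family. Our second contribution is the consequence for predictive learning. On these families, no encoder deprived of actions can accumulate information about the scene beyond a constant. Knowing the scene would also improve the prediction loss by only a constant, summed over all time. So detail and repeated viewing do not guarantee that fixations can be integrated, whatever the architecture or learning rule.

\section{Methods}

\subsection{Fixation sequences without actions}

A \emph{scene} is a map $\xi:\Z^2\to\{0,\dots,q-1\}$, with $q\ge2$ colors. A color may stand for a pixel value or for a patch from a finite dictionary. The model has two further elements:
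\begin{enumerate}
\item \textbf{Gaze}: a simple random walk $S_0=0,S_1,S_2,\dots$ on $\Z^2$. Its steps are the \emph{actions}, and they are not observed.
\item \textbf{Observation}: a channel $W(y|c)$ from colors to a finite alphabet, with all entries positive. Given the gaze, the observations $Y_1,Y_2,\dots$ are independent and $Y_t$ has law $W(\cdot|\xi(S_t))$.
\end{enumerate}
We call $Y=(Y_t)_{t\ge1}$ the \emph{record} and denote its law by $P_\xi$. The \emph{contrast} of the channel is
\[
\Lambda=\max_{y,c,c'}\frac{W(y|c)}{W(y|c')}\in[1,\infty).
\]
For example, reporting a binary color incorrectly with probability $\eta\in(0,1/2)$ gives $\Lambda=(1-\eta)/\eta$. We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence and use natural logarithms.

The walk has period two, so we work with \emph{even} translations, whose coordinates have an even sum. A \emph{scene family} is a nonempty set $X$ of scenes that is closed in the product topology and invariant under even translations. Its entropy per site is
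\[
\ent(X)=\inf_{L\text{ even}}\frac1{L^2}\log\#\big\{\xi|_{\{1,\dots,L\}^2}:\xi\in X\big\}.
\]
By subadditivity, the infimum is also the limit as $L\to\infty$.

\subsection{Tiles, mirrors and excursions}\label{sec:tiles}

Fix an integer $R\ge2$, and let $B_R=\{0,\dots,R\}^2$ with boundary $\partial B_R$. A \emph{tile} of side $R$ is a coloring of $B_R$ that is $0$ on $\partial B_R$. The \emph{mirrors} are the horizontal and vertical lines at multiples of $R$. The \emph{fold} $\rho_R:\Z^2\to B_R$ replaces each coordinate by its distance to $2R\Z$. It maps each \emph{cell} $Rx+B_R$, $x\in\Z^2$, bijectively to $B_R$. A \emph{mosaic} of a set $\T$ of tiles is a scene equal to $T_x\circ\rho_R$ on cell $x$, for arbitrary $T_x\in\T$.

An \emph{excursion} is the folded walk, started at $a\in\partial B_R$ and stopped at its first positive time in $\partial B_R$. It may consist of one step along the boundary. For a tile $T$, let
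\[
A^T(a;b,w)=\Prob(\text{the excursion from $a$ ends at $b$ and its observations form the word $w$}).
\]
The support of $A^T$ does not depend on $T$, because $W$ is positive. Neither do
\[
H(a,b)=\sum_wA^T(a;b,w),\qquad \tau(a)=R^{-2}\,\E_a[\text{duration of the excursion}].
\]

By reflection symmetry, the record of a walk on a mosaic, started on a mirror, can be generated by repeating the following \emph{unfolding procedure}.
\begin{enumerate}
\item For each mirror through the current position, toss a fair coin to choose one of its sides. This selects a cell $x$ containing the position.
\item Draw $(b,w)$ from $A^{T_x}(a;\cdot)$, where $a$ is the folded position. Emit $w$, and move to the point of cell $x$ that folds to $b$.
\end{enumerate}
The folded endpoints form a Markov chain with kernel $H$, independent of the coins. Given the endpoints and the coins, the words are independent.

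\subsection{Flat sets of tiles}

We need to measure both how much the tiles in $\T$ differ and in how many ways. Call a real kernel $\mu(a;b,w)$ \emph{balanced} if it vanishes off the support of $A^T$ and $\sum_w\mu(a;b,w)=0$ for all $a,b$. Define the norm
\begin{equation}\label{eq:norm}
\|\mu\|^2=\max_a\frac1{\tau(a)}\sum_b\max_{T\in\T}\sum_w\frac{\mu(a;b,w)^2}{A^T(a;b,w)}.
\end{equation}
This is a $\chi^2$ divergence per $R^2$ steps. It can only decrease when $\T$ is replaced by a subset.

For $p,\varepsilon\in(0,1]$, we say that $\T$ is \emph{$(p,\varepsilon)$-flat} if
\begin{equation}\label{eq:flat}
A^T=\bar A+\sum_i f_i(T)\mu_i\quad(T\in\T),\qquad \sum_i\|\mu_i\|^p\le\varepsilon.
\end{equation}
Here $\bar A$ is the average of $A^T$ over $\T$, there are at most countably many balanced kernels $\mu_i$, and each $f_i:\T\to[-1,1]$ has average zero. Since $\sum_i\|\mu_i\|\le\varepsilon$, the series converges absolutely. Since $D$ is at most the $\chi^2$ divergence, flatness implies
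\begin{equation}\label{eq:kl}
D\big(A^T(a;\cdot)\,\|\,A^{T'}(a;\cdot)\big)\le4\varepsilon^2\tau(a)\qquad(T,T'\in\T).
\end{equation}

\section{Result: Scenes of positive entropy can remain hidden forever}

\subsection{Bounded divergence between infinite records}

\begin{theorem}\label{thm:any}
For every channel with positive entries, there are a scene family $X$ using two colors and a constant $C_X<\infty$ such that
\[
\ent(X)>0\qquad\text{and}\qquad D(P_\xi\|P_{\xi'})\le C_X\quad\text{for all }\xi,\xi'\in X.
\]
In particular, the laws $P_\xi$, $\xi\in X$, are mutually absolutely continuous.
\end{theorem}

The entropy obtained in Theorem~\ref{thm:any} is very small. At low contrast, almost none has to be given up.

\begin{theorem}\label{thm:low}
For every $q\ge2$ and $\epsilon>0$ there is $\Lambda_0>1$ with the following property. For every channel on $q$ colors with contrast at most $\Lambda_0$, there is a scene family $X$ such that
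\[
\ent(X)\ge\log q-\epsilon\qquad\text{and}\qquad D(P_\xi\|P_{\xi'})\le\epsilon\quad\text{for all }\xi,\xi'\in X.
\]
\end{theorem}

In both theorems $X$ depends on the channel, and the bound covers the whole infinite record. The channel is fixed, so a direct bound by the information in single fixations would grow linearly with time.

The same bounds hold within the odd translate $X+(1,0)$. The union of the two families is invariant under all translations, so by the variational principle it carries a stationary ergodic law with entropy $\ent(X)$. Under this law the record contains at most $C_X+\log2$ nats about the scene, where $C_X=\epsilon$ in Theorem~\ref{thm:low} and the extra bit accounts for parity. In Theorem~\ref{thm:low} this law is close to independent uniform colors. By Marton's inequality \cite{marton}, the two can be coupled on any box so that they differ in an expected fraction of at most $\sqrt{\epsilon/2}$ of the sites.

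\subsection{From a weak local difference to a hidden family}

Both theorems follow from a criterion that has to be checked at only one scale.

\begin{theorem}\label{thm:seed}
There are absolute constants $j_*$ and $C_*$ such that the following holds for $j_0\ge j_*$. Let $\T$ be a $(1/2,2^{-10j_0})$-flat set of at least two tiles of side $R\le2^{j_0^2}$. Then there is a scene family $X$, consisting of even translates of mosaics of $\T$, with
\[
\ent(X)\ge\Big(1-\frac{10}{j_0}\Big)\frac{\log|\T|}{R^2},\qquad
D(P_\xi\|P_{\xi'})\le C_*R^2\log\Lambda+2^{-j_0}.
\]
The second bound holds for all pairs in $X$ and for all pairs in $X+(1,0)$.
\end{theorem}

A $K\times K$ \emph{array} of $\T$ is the restriction of a mosaic to $B_{KR}$. It is itself a tile, of side $KR$. The main step shows that one can pass to arrays and improve flatness while losing little entropy.

\begin{proposition}\label{prop:step}
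Let $j$ exceed an absolute constant and put $K=2^j$. Let $R\le4^{j^2}$, let $N$ be an integer with $K\le N\le2^{j^2}$, and suppose that
\[
p\ge\frac12,\qquad p':=p+\frac{84\log j}{\log N}\le1.
\]
If $\T$ is a $(p,2^{-10j})$-flat set of tiles of side $R$, then there is a $(p',2^{-10(j+1)})$-flat set $\T'$ of $K\times K$ arrays of $\T$ with
\[
\log|\T'|\ge(1-6j^{-2})K^2\log|\T|-5N\log N.
\]
\end{proposition}

The reason is as follows. Crossing an array takes $K^2$ times as long as crossing a tile, which amplifies a weak signal by a factor $K$. But the observer does not know which of the $K^2$ cells is being viewed, and averaging over randomly filled cells reduces the signal by a factor $1/K$. In two dimensions these factors cancel. This is the same balance that makes disorder marginal for planar directed polymers \cite{lacoin}. We show that the sum in \eqref{eq:flat} grows by only a power of $\log K$.

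We then keep only arrays that nearly agree on the $N$ largest terms. This more than compensates for the growth, at the price of a slightly larger exponent $p$. Along our sequence of scales, $\log N$ is eventually of order $j^2$, so the increments of $p$ are summable. A loss of any fixed power of $K$ would instead give a divergent harmonic series.

Several ingredients are classical. Selecting nested sets of blocks while retaining entropy is familiar from constructions of strictly ergodic systems \cite{grillenberger}. Fixing many linear statistics by the pigeonhole principle is a device of discrepancy theory \cite{beck}. Trading an $\ell^p$ exponent for a small tail is Stechkin's argument \cite{devore}.

Proposition~\ref{prop:step} is proved in Appendix~\ref{app:step}, and Theorem~\ref{thm:seed} in Appendix~\ref{app:seed}. Appendices~\ref{app:any} and~\ref{app:low} supply the initial tiles for Theorems~\ref{thm:any} and~\ref{thm:low}.

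\section{Result: Prediction without actions cannot recover these scenes}

R-JEPA maintains a context $c(t)$, computes an embedding $h(t)$ from it, and is penalized for the error of a prediction $\hat h(t)$ made one step earlier \cite{vp}. We place no restriction on the size of the context or on how it is updated. It may include the weights of the network and the entire past record. We assume only that the scene affects it solely through $Y$.

\begin{corollary}\label{cor}
Let $X$ be a family from Theorem~\ref{thm:any} or~\ref{thm:low}, with divergence bound $C_X$.
\begin{enumerate}
\item \textbf{Representation.} For every prior on $X$, the mutual information between the scene and the whole trajectory $(c(t))_{t\ge1}$ is at most $C_X$.
\item \textbf{Prediction.} Let $h(t)$ be any function of $Y_1,\dots,Y_t$ with Euclidean norm at most $1$. Let $\hat h_\xi(t)=\E_\xi[h(t)\mid Y_1,\dots,Y_{t-1}]$ be the best predictor for the scene $\xi$. For all $\xi,\xi'\in X$,
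\[
\sum_{t=1}^\infty\E_\xi\Big[|h(t)-\hat h_{\xi'}(t)|^2-|h(t)-\hat h_\xi(t)|^2\Big]\le2C_X.
\]
\item \textbf{Reconstruction.} For any measurable rule applied to the record, there are at most countably many $\xi\in X$ that it recovers with positive probability, even up to a lattice isometry.
\end{enumerate}
In contrast, if the actions are observed and the laws $W(\cdot|c)$ are distinct, every scene can be recovered almost surely.
\end{corollary}

\begin{proof}
For any fixed $\xi'\in X$, we have $I(\xi;Y)\le\E\,D(P_\xi\|P_{\xi'})\le C_X$. The first claim follows by data processing.

In the second claim, the summand equals $\E_\xi|\hat h_\xi(t)-\hat h_{\xi'}(t)|^2$. By Pinsker's inequality, this is at most twice the expected divergence between the two conditional laws of $Y_t$. By the chain rule, these divergences sum to $D(P_\xi\|P_{\xi'})$.

For the third claim, the events that the rule outputs different isometry classes are disjoint. By absolute continuity, each successfully recovered class is output with positive probability under one fixed $P_{\xi'}$. There are at most countably many such classes, and each is countable.

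Finally, the actions determine the gaze. It visits every site infinitely often, so the law of large numbers identifies every color.
\end{proof}

The second claim shows that the objective gives almost no incentive to learn the scene. A predictor built for one fixed member of $X$ serves every other member, with an average excess loss of at most $2C_X/t$ over the first $t$ fixations.

\section{Conclusion}

We have constructed planar scene families of positive entropy about which an infinite sequence of noisy fixations, along a hidden simple random walk, carries bounded information. They exist at every positive noise level, and at low contrast they have almost maximal entropy. In this model, a guarantee that next-fixation prediction recovers the scene must use either information about the actions or assumptions on the scenes that go beyond positive entropy.

The result does not say that natural scenes are hidden. It also relies on a gaze that is independent of the scene and symmetric under reflections. Noise is used to give all the kernels $A^T$ the same support. We leave open whether a hidden family of positive entropy exists in the plane without noise, and whether one exists when the observer receives a noisy copy of each action.

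\appendix

\section{Proof of Proposition 1}\label{app:step}

Throughout, $C$ and $c$ denote positive absolute constants, and $j$ is sufficiently large. Put
\[
\varepsilon=K^{-10},\qquad\lambda=j^{10},\qquad F=\lceil K/j^2\rceil,\qquad\mathcal I=\{F,\dots,K-1-F\}^2.
\]
Fix a representation \eqref{eq:flat}. Let $\mathcal U$ be the set of arrays $\mathbf T=(T_x)$ that have one fixed tile in all cells outside $\mathcal I$, and arbitrary tiles of $\T$ in the cells of $\mathcal I$. Norms at side $KR$ are taken with respect to $\mathcal U$. We write $a',b',\tau'$ for endpoints and normalized durations at this side length.

\subsection{Unfolding a large excursion}

An excursion in $B_{KR}$ from $a'$ will be called \emph{large}. It is generated by the unfolding procedure of Section~\ref{sec:tiles}, except that an initial coin for an outer mirror is forced to point inward. It consists of a random number $n$ of small excursions, indexed by $e=1,\dots,n$. Excursion $e$ runs in a cell $x_e$ and has folded endpoints $b_{e-1},b_e$.

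The \emph{outline} of the large excursion is $\sigma=(a',b_1,\dots,b_n,b')$. The joint law of the outline and the cells does not depend on $\mathbf T$. Given the outline, define measures on words by
\[
P_e^T=\frac{A^T(b_{e-1};b_e,\cdot)}{H(b_{e-1},b_e)},\qquad
\bar P_e=\frac{\bar A(b_{e-1};b_e,\cdot)}{H(b_{e-1},b_e)},\qquad
\mu_{i,e}=\frac{\mu_i(b_{e-1};b_e,\cdot)}{H(b_{e-1},b_e)}.
\]
The conditional law of the $n$ words is then
\begin{equation}\label{eq:mixture}
\E\Big[\bigotimes_{e=1}^nP_e^{T_{x_e}}\,\Big|\,\sigma\Big]
=\E\Big[\bigotimes_{e=1}^n\Big(\bar P_e+\sum_if_i(T_{x_e})\mu_{i,e}\Big)\,\Big|\,\sigma\Big].
\end{equation}

Write $|v|_P^2=\sum_wv(w)^2/P(w)$, and set
\[
\varphi_i(e)=\max_T|\mu_{i,e}|^2_{P_e^T},\qquad \gamma(e)=\max_T|\bar P_e-P_e^T|^2_{P_e^T}.
\]
These are functions of $(b_{e-1},b_e)$. Say that a nonnegative function $\varphi(a,b)$ has \emph{rate} $\theta$ if $\sum_bH(a,b)\varphi(a,b)\le\theta\tau(a)$ for all $a$. By \eqref{eq:norm}, $\varphi_i$ has rate $\|\mu_i\|^2$. Since $\sqrt\gamma\le\sum_i\sqrt{\varphi_i}$, Minkowski's inequality shows that $\gamma$ has rate $\varepsilon^2$.

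The expected sum of $R^2\tau(b_{e-1})$ over the remaining small excursions is the expected remaining duration. This is at most $(KR)^2$ from any point on a mirror, and equals $(KR)^2\tau'(a')$ from $a'$. Repeated use of the Markov property, as in Khasminskii's lemma \cite{khasminskii}, therefore gives the following. For functions $g_1,\dots,g_k$ with rates $\theta_1,\dots,\theta_k$, where $k\ge1$,
\begin{equation}\label{eq:khas}
\E_{a'}\sum_{e_1<\dots<e_k\le n}\ \prod_{r=1}^kg_r(e_r)\le\tau'(a')\prod_{r=1}^k(K^2\theta_r).
\end{equation}

\subsection{Norm of a product of kernels}

Let $m\ge1$. Fix indices $i_1,\dots,i_m$ and a bounded real function $\kappa(e_1,\dots,e_m)$, which may depend on the outline. For each outline, form the signed measure
\begin{equation}\label{eq:term}
\sum_{e_1<\dots<e_m\le n}\kappa(e_1,\dots,e_m)\bigotimes_{e=1}^nv_e,
\qquad v_{e_r}=\mu_{i_r,e_r},\quad v_e=\bar P_e\text{ for all other }e.
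\end{equation}
Multiply by the probability of the outline, and then retain only $b'$ and the concatenation of the words. Call the resulting kernel $\nu[\kappa;i_1,\dots,i_m]$.

\begin{lemma}\label{lem:product}
The kernel $\nu=\nu[\kappa;i_1,\dots,i_m]$ is balanced, and
\begin{equation}\label{eq:crude}
\|\nu\|\le2(2K)^m\sup|\kappa|\prod_{r=1}^m\|\mu_{i_r}\|.
\end{equation}
If $m=1$ and $|\kappa|\le1$, then also
\begin{equation}\label{eq:fine}
\|\nu[\kappa;i]\|^2\le\max_{a'}\frac2{\tau'(a')}\,\E_{a'}\sum_{e\le n}\kappa(e)^2\varphi_i(e)+32K^4\varepsilon^2\|\mu_i\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Fix an outline and choose any tile law $P_e=P_e^T$ for each $e$, with $T$ allowed to depend on $e$. If $s$ is real and $v$ has total mass zero, then
\[
|s\bar P_e+v|_{P_e}^2=s^2+|s(\bar P_e-P_e)+v|_{P_e}^2\le(1+2\gamma(e))s^2+2|v|_{P_e}^2.
\]
Inequalities between positive semidefinite quadratic forms are preserved by tensor products. In the tensor product of the forms on the right, terms of \eqref{eq:term} with different sets $\{e_1,\dots,e_m\}$ are orthogonal. So the squared norm of \eqref{eq:term} relative to $\bigotimes_eP_e$ is at most
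\begin{equation}\label{eq:tensor}
2^m\sum_{e_1<\dots<e_m}\kappa(e_1,\dots,e_m)^2\prod_{r=1}^m\varphi_{i_r}(e_r)\prod_{e\notin\{e_1,\dots,e_m\}}(1+2\gamma(e)).
\end{equation}
By convexity of $x\mapsto1/x$, the same bound holds relative to the mixture \eqref{eq:mixture}, for every $\mathbf T\in\mathcal U$. By Cauchy--Schwarz, forgetting the folded endpoints and the division into words can only decrease the $\chi^2$ sum, separately for each $b'$. Hence $\|\nu\|^2$ is at most the maximum over $a'$ of the expectation of \eqref{eq:tensor} divided by $\tau'(a')$.

Expand the last product in \eqref{eq:tensor}. There are at most $2^{m+l}$ ways to interleave $l$ factors $2\gamma$ with the $m$ factors $\varphi_{i_r}$. By \eqref{eq:khas}, the terms with $l$ such factors contribute at most
\[
\sup|\kappa|^2\,(4K^2)^m(4K^2\varepsilon^2)^l\prod_r\|\mu_{i_r}\|^2.
\]
Summing over $l\ge0$ gives \eqref{eq:crude}. Keeping $l=0$ as it stands and summing over $l\ge1$ gives \eqref{eq:fine}. These bounds also give absolute summability over outlines and words. Since \eqref{eq:term} has total mass zero for each outline, $\nu$ is balanced.
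\end{proof}

\subsection{The hidden cell has a smooth law}

Let $\pi_e(x)=\Prob(x_e=x\mid\sigma)$ for $x\in\{0,\dots,K-1\}^2$. We show that $\pi_e$ usually lies close to one fixed space of small dimension.

List the indices of the vertical mirrors visited strictly between the start and the end of the large excursion, deleting consecutive repetitions. They lie in $\{1,\dots,K-1\}$ and successive entries differ by one. Call each change of entry a \emph{crossing}. The outline determines when crossings occur, since the folded coordinate changes between $0$ and $R$. Let $s$ be the number completed by the start of excursion $e$, and $s'$ the number remaining. Call $e$ \emph{good} if
\[
K^2/\lambda\le s,s'\le\lambda K^2/2
\]
and the same holds for horizontal mirrors. Otherwise call it \emph{bad}.

Let $\psi_k$, $k\in\{0,\dots,K-1\}^2$, be the orthonormal cosine basis on the cells. Thus $\psi_k(x)$ is proportional to $\prod_{l=1}^2\cos(\pi k_l(x_l+\frac12)/K)$, and $|\psi_k|\le2/K$. Put
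\[
\mathcal L=\{k:\min(k_l,K-k_l)\le2\lambda^4\text{ for }l=1,2\},\qquad|\mathcal L|\le25j^{80}.
\]

\begin{lemma}\label{lem:smooth}
If $e$ is good, then $\big|\pi_e(x)-\sum_{k\in\mathcal L}\langle\pi_e,\psi_k\rangle\psi_k(x)\big|\le Ke^{-\lambda}$ for every cell $x$.
\end{lemma}

\begin{proof}
The conclusion is preserved by mixtures, so we may also condition on the first and last entries of both lists. The constraints on the coins separate between the two directions. The two coordinates of $x_e$ are therefore independent. Each list is a simple random walk bridge conditioned to stay in $\{1,\dots,K-1\}$. Coins that are followed by a return to the same mirror remain fair and independent of the list.

Let $Q$ be the transition matrix of simple random walk killed at $0$ and $K$. Let $y,y'$ be the ends of the list of vertical mirrors, and let $u(x)=Q^s(y,x)$. Consider the last visit to a vertical mirror at or before the start of $e$, and the next such visit. If these are visits to the same mirror, the column of $x_e$ has law
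\begin{equation}\label{eq:return}
\frac{u(x)v(x)+u(x+1)v(x+1)}{2Q^{s+s'}(y,y')},\qquad v(x)=Q^{s'}(x,y').
\end{equation}
If they are visits to different mirrors, it has law
\begin{equation}\label{eq:cross}
\frac{u(x)v(x+1)+u(x+1)v(x)}{2Q^{s+s'}(y,y')},\qquad v(x)=Q^{s'-1}(x,y').
\end{equation}

We first show that
\begin{equation}\label{eq:den}
Q^{s+s'}(y,y')\ge e^{-\lambda^6}.
\end{equation}
We use the standard near-diagonal bound for the killed walk (see, e.g., \cite{barlow}). If $z,z'$ are at distance at least $d\ge1$ from $\{0,K\}$, if $|z-z'|\le d$, and if $d^2\le t\le2d^2$ has the parity of $z-z'$, then $Q^t(z,z')\ge c/d$. Let $d_0$ be the largest power of two not exceeding $K/\lambda^2$. Move each of $y,y'$ to distance at least $d_0$ from the boundary by repeatedly doubling its distance $d$ in $d^2$ steps. This takes at most $2j$ moves and $4d_0^2$ steps in total. Divide the remaining time into intervals of length $d_0^2$, except that the last has length in $[d_0^2,2d_0^2)$. There are between $\lambda^3/2$ and $4\lambda^5$ intervals. This is enough to join the two new points by moves of length at most $d_0$ and of the required parity. Thus $Q^{s+s'}(y,y')\ge(c/K)^{4\lambda^5+2j}$, which proves \eqref{eq:den}.

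Next use the expansion
\[
Q^t(z,x)=\frac2K\sum_{k=1}^{K-1}\cos^t\Big(\frac{\pi k}K\Big)\sin\Big(\frac{\pi kz}K\Big)\sin\Big(\frac{\pi kx}K\Big),\qquad 0\le x\le K.
\]
For $t\ge K^2/\lambda-1$, deleting the terms with $\min(k,K-k)>\lambda^4$ changes this by at most $2e^{-\lambda^7}$. Make this deletion in $u$ and $v$. By \eqref{eq:den}, it changes \eqref{eq:return} and \eqref{eq:cross} by at most $Ce^{\lambda^6-\lambda^7}$.

The resulting functions are trigonometric polynomials of period $2K$, with frequency indices within $2\lambda^4$ of a multiple of $K$. They are invariant under $x\mapsto-1-x$, because the truncated $u$ and $v$ are odd. Hence they are combinations of $\cos(\pi k(x+\frac12)/K)$ with $0\le k<K$ and $\min(k,K-k)\le2\lambda^4$. Multiplying the approximations for the two coordinates puts $\pi_e$ within $e^{-\lambda}$ of the span of $\{\psi_k:k\in\mathcal L\}$ in the supremum norm. Its Euclidean distance from that span is then at most $Ke^{-\lambda}$.
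\end{proof}

The fixed frame of width $F$ makes bad excursions harmless.

\begin{lemma}\label{lem:bad}
For all $a'$ and $i$,
\[
\E_{a'}\sum_{e\le n}\varphi_i(e)\one\{e\text{ is bad},\ x_e\in\mathcal I\}\le e^{-j^3}\|\mu_i\|^2.
\]
\end{lemma}

\begin{proof}
Put $t_0=\lfloor(KR)^2/j^8\rfloor$. For a free walk started anywhere in $B_{KR}$, each of the following events has probability at most $e^{-j^4/3}$.
\begin{enumerate}
\item One coordinate moves by at least $FR-1$ within $t_0$ steps. This is the maximal Hoeffding inequality.
\item In one of the directions, fewer than $K^2/\lambda+3$ crossings occur within $t_0$ steps. Indeed, the waiting time $t$ for a crossing satisfies $\E e^{ct/R^2}\le2$ from any starting point. So this event has probability at most $2^{K^2/\lambda+5}e^{-ct_0/R^2}$.
\item In one of the directions, more than $\lambda K^2/3$ crossings occur before the walk hits $\partial B_{KR}$. The mirror indices follow a simple random walk, so this has probability at most $Ce^{-c\lambda}$.
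\end{enumerate}
If $x_e\in\mathcal I$, both endpoints of $e$ are at distance at least $FR$ from $\partial B_{KR}$.

Suppose such an excursion is bad because of a count before its start. Then one of the three events occurs for the walk after its first step. Apply the strong Markov property at the first start of an excursion that is this far from the boundary and has such a count. The expected remaining sum of $\varphi_i$ is at most $K^2\|\mu_i\|^2$. These excursions therefore contribute at most $3e^{-j^4/3}K^2\|\mu_i\|^2$.

If it is bad because of a remaining count, one of the three events occurs for the walk started at its end. The Markov property at that time and \eqref{eq:khas} give the same bound.
\end{proof}

\subsection{Expansion of the kernel of an array}

Expanding \eqref{eq:mixture} gives a term independent of $\mathbf T$, together with the terms
\[
\prod_{r=1}^mf_{i_r}(T_{z_r})\cdot\nu[\kappa_{z_1,\dots,z_m};i_1,\dots,i_m],\qquad
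\kappa_{z_1,\dots,z_m}(e_1,\dots,e_m)=\Prob(x_{e_r}=z_r\text{ for all }r\mid\sigma).
\]
Here $m\ge1$ and $z_1,\dots,z_m$ range over the $K^2$ cells. For each output word this expansion converges absolutely, because only finitely many outlines contribute. We sort the terms into three groups.

\textbf{Higher order.} For $m\ge2$ the scalar coefficients are bounded by $1$. By \eqref{eq:crude}, the sum of the $p$-th powers of the norms is at most
\[
2\sum_{m\ge2}(2K^3\varepsilon)^m\le\varepsilon.
\]

\textbf{Smooth first order.} The terms with $m=1$ and $z_1\notin\mathcal I$ are constant on $\mathcal U$. For the others, write
\[
\pi_e(x)=\sum_{k\in\mathcal L}\psi_k(x)\beta_k(e)+r_x(e),\qquad
\beta_k(e)=\one\{e\text{ is good}\}\langle\pi_e,\psi_k\rangle.
\]
The sum over $k$ produces the terms
\begin{equation}\label{eq:smoothterm}
\Big(\sum_{x\in\mathcal I}\psi_k(x)f_i(T_x)\Big)\,\nu[\beta_k;i].
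\end{equation}
Since $\pi_e$ is a probability vector, $|\beta_k|\le2/K$. Thus \eqref{eq:crude} gives
\[
\|\nu[\beta_k;i]\|\le8\|\mu_i\|.
\]
This is the cancellation of $K$ against $1/K$. The sum of the $p$-th powers in this group is at most $200j^{80}\varepsilon$.

\textbf{Remaining first order.} These are the terms $f_i(T_x)\nu[r_x;i]$ with $x\in\mathcal I$. By Lemma~\ref{lem:smooth}, $|r_x|\le1$ and
\[
r_x(e)^2\le K^2e^{-2\lambda}+\one\{e\text{ is bad}\}\pi_e(x).
\]
Use \eqref{eq:fine}, \eqref{eq:khas}, Lemma~\ref{lem:bad} and the trivial bound $\tau'\ge(KR)^{-2}$. Since $R\le4^{j^2}$, we obtain
\[
\|\nu[r_x;i]\|^2\le\big(2K^4e^{-2\lambda}+2(KR)^2e^{-j^3}+32K^4\varepsilon^2\big)\|\mu_i\|^2\le K^{-14}\|\mu_i\|^2.
\]
The sum of the $p$-th powers in this group is at most $K^{2-7p}\varepsilon\le\varepsilon$.

Together, the three groups give a representation by balanced kernels $\nu_\alpha$,
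\begin{equation}\label{eq:expansion}
A^{\mathbf T}=A_0+\sum_{\alpha\ge1}g_\alpha(\mathbf T)\nu_\alpha\quad(\mathbf T\in\mathcal U),\qquad
\sum_\alpha\|\nu_\alpha\|^p\le j^{81}\varepsilon\le1,
\end{equation}
where $A_0$ does not depend on $\mathbf T$. Each $g_\alpha$ is either bounded by $1$ or is the coefficient in \eqref{eq:smoothterm}.

\subsection{Selection of arrays}

Order the terms of \eqref{eq:expansion} by decreasing norm, so that $\|\nu_\alpha\|\le\alpha^{-1/p}\le1/\alpha$. Put $L_\alpha=\sqrt{8\log(\alpha+1)}>1$.

For a uniformly random array in $\mathcal U$, the variables $f_i(T_x)$, $x\in\mathcal I$, are independent, centered and bounded by $1$. Also $\sum_x\psi_k(x)^2=1$. Hoeffding's inequality therefore gives
\[
\Prob(|g_\alpha|>L_\alpha)\le2(\alpha+1)^{-4}.
\]
So at least half of the arrays satisfy $|g_\alpha|\le L_\alpha$ for every $\alpha$.

Classify these arrays by placing each of $g_1,\dots,g_N$ in an interval of length $N^{-3}$. There are at most $N^{4N}$ classes. Let $\T'$ be a largest class. Since $2F/K\le3j^{-2}$,
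\[
\log|\T'|\ge(K-2F)^2\log|\T|-\log2-4N\log N\ge(1-6j^{-2})K^2\log|\T|-5N\log N.
\]

Let $\bar g_\alpha$ be the average of $g_\alpha$ over $\T'$. On $\T'$ we have $|g_\alpha-\bar g_\alpha|\le d_\alpha$, where $d_\alpha=N^{-3}$ for $\alpha\le N$ and $d_\alpha=2L_\alpha$ otherwise. The functions $(g_\alpha-\bar g_\alpha)/d_\alpha$ and the kernels $d_\alpha\nu_\alpha$ give a representation of the form \eqref{eq:flat} for $\T'$.

Put $\Delta=p'-p$, so that $N^{-\Delta}=j^{-84}$. The function $L_\alpha\alpha^{-\Delta}$ decreases for $\alpha\ge N$, because $\Delta\log N\ge1$. Also $L_N\le3j$. Using $\|\nu_\alpha\|^{p'}\le\alpha^{-\Delta}\|\nu_\alpha\|^p$, we find
\[
\sum_\alpha\|d_\alpha\nu_\alpha\|^{p'}
\le\max\big(N^{-3/2},\,2L_NN^{-\Delta}\big)\,j^{81}\varepsilon
\le6j^{-2}\varepsilon\le2^{-10}\varepsilon.
\]
Thus $\T'$ is $(p',2^{-10(j+1)})$-flat. \qed

\section{Proof of Theorem 3}\label{app:seed}

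\subsection{Iteration and entropy}

Start with $\T_{j_0}=\T$, $R_{j_0}=R$ and $p_{j_0}=1/2$. For $j\ge j_0$, put
\[
K_j=2^j,\qquad R_{j+1}=K_jR_j,\qquad N_j=\frac{R_{j+1}}R=2^{j_0+\dots+j},\qquad p_{j+1}=p_j+\frac{84\log j}{\log N_j}.
\]
Then $R_j\le4^{j^2}$ and $K_j\le N_j\le2^{j^2}$. Moreover,
\[
\sum_{j\ge j_0}(p_{j+1}-p_j)\le C\sum_{j\ge j_0}\frac{\log j}{j(j-j_0+1)}\le\frac{C\log^2j_0}{j_0}\le\frac12
\]
if $j_*$ is large. So Proposition~\ref{prop:step} applies at every level. It gives $(p_j,2^{-10j})$-flat sets $\T_j$ of side $R_j$.

The numbers $\theta_j=(R/R_j)^2\log|\T_j|$ satisfy
\[
\theta_{j+1}\ge(1-6j^{-2})\theta_j-\frac{5\log N_j}{N_j}.
\]
Since $\theta_{j_0}\ge\log2$, it follows that $\theta_j\ge(1-10/j_0)\log|\T|$ for all $j$.

Let $X_j$ be the set of even translates of mosaics of $\T_j$. It is a scene family, with entropy at least $\theta_j/R^2$. Every mosaic of $\T_{j+1}$ is a mosaic of $\T_j$, because $\rho_{R_j}\circ\rho_{R_{j+1}}=\rho_{R_j}$. Hence the compact sets $X_j$ decrease. Define
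\[
X=\bigcap_{j\ge j_0}X_j.
\]
By compactness, the restrictions of $X$ to any fixed box are those of $X_j$ for all large $j$. The entropy bound follows.

\subsection{Comparison of two records}

Fix $t$, and let $\xi,\xi'$ both belong to $X$ or both to $X+(1,0)$. Their records are those of two walkers on two mosaics of $\T_{j_0+t}$, started at points of equal parity. We describe both walkers by one sequence of data, whose law depends on which scene produces the observations. We then apply the chain rule to these two laws.

\textbf{Initial phase.} The sum and the difference of the coordinates of a planar walk are independent one-dimensional walks. Couple each of them by opposite steps until the two walkers agree in it modulo $4R$, and by equal steps afterwards. Once both agree, the positions are congruent modulo $2R$. Continue until the walkers reach a mirror. The expected duration is at most $CR^2$. The data of this phase are the coupled steps and the observations. They contribute at most $CR^2\log\Lambda$ to the divergence.

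\textbf{Phase $j$, for $j_0\le j<j_0+t$.} Initially, both walkers are on mirrors of level $j$ and are congruent modulo $2R_j$. Run the unfolding procedure at side $R_j$. The data are the coins of the first walker and the pairs $(b,w)$, which are shared by the two walkers. In each coordinate, the second walker uses the same coin if the two coordinates are congruent modulo $2R_{j+1}$, and the opposite coin otherwise. Its coins are still fair. Stop when at least one excursion has been completed, the positions are congruent modulo $2R_{j+1}$, and they lie on a mirror of level $j+1$.

The folded positions agree after every excursion. In either direction, the two mirror indices therefore have the same parity. Half their difference performs a simple random walk modulo $K_j$, with one step per crossing, until it reaches zero. It then stays at zero. This takes $O(K_j^2)$ crossings in expectation. Each crossing has mean duration $O(R_j^2)$, and these durations are independent of the coins. Reaching a mirror of level $j+1$ takes a further $O(R_{j+1}^2)$ steps in expectation. So the expected sum of $\tau(a)$ over the excursions of this phase is at most $CK_j^2$.

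Given the earlier data and the current coins, both walkers' cells are determined. Under the two scenes, the next pair $(b,w)$ has laws $A^T(a;\cdot)$ and $A^{T'}(a;\cdot)$ for some $T,T'\in\T_j$. By \eqref{eq:kl} and the chain rule, the phase contributes at most $CK_j^22^{-20j}$.

Under each of the two laws, the concatenated words are an initial part of a record of the corresponding scene. They contain at least $t$ observations. By data processing, the divergence between the laws of $(Y_1,\dots,Y_t)$ is at most
\[
CR^2\log\Lambda+C\sum_{j\ge j_0}2^{-18j}\le C_*R^2\log\Lambda+2^{-j_0}.
\]
Letting $t\to\infty$ completes the proof. \qed

\section{Proof of Theorem 1}\label{app:any}

Let $R$ be large and even. Let $o$ be the center of $B_R$, let $\ell$ be the vertical line through $o$, and put $x^\pm=o\pm(1,0)$. Let $T^\pm$ be the tile with color $1$ at $x^\pm$ and color $0$ elsewhere, and write $A^\pm$ for its kernel. We prove that, for $R$ large depending on $\Lambda$,
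\begin{equation}\label{eq:two}
\|A^+-A^-\|^2\le R^{-1/3}.
\end{equation}
This suffices. Take $R=2^{120j_0}$ with $j_0$ large, so that $R\le2^{j_0^2}$. The single kernel $\mu=(A^+-A^-)/2$, with $f(T^\pm)=\pm1$, shows that $\{T^+,T^-\}$ is $(1/2,2^{-10j_0})$-flat. Theorem~\ref{thm:seed} then applies.

\subsection{Most excursions are symmetric}

Fix $a\in\partial B_R$. Let $\mathcal E$ be the event that the excursion visits $\{x^-,x^+\}$ with no earlier visit to $\ell$, or with no later visit to $\ell$. On the complement of $\mathcal E$, reflect in $\ell$ the part of the path between its first and last visits to $\ell$, if there are any. This involution preserves probability and endpoints, and it exchanges the visits to $x^-$ and $x^+$. Hence
\[
A^--A^+=A^-_{\mathcal E}-A^+_{\mathcal E},
\]
where the subscript denotes the contribution of paths in $\mathcal E$. Consequently,
\begin{equation}\label{eq:chi}
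\sum_{b,w}\frac{(A^--A^+)^2}{A^+}\le\Prob_a(\mathcal E)+\sum_{b,w}\frac{(A^-_{\mathcal E})^2}{A^+}.
\end{equation}

We use the Harnack inequality and the difference estimate \cite[Section 6.3]{ll}. A nonnegative harmonic function on a disc of radius $r$ has comparable values on the concentric disc of radius $r/2$. Its increments near the center are at most $C/r$ times its value at the center.

Let $G(z)$ be the expected number of visits to an interior point $z$ during the excursion. It is harmonic within distance $R/4$ of $o$, and $\sum_zG(z)\le R^2\tau(a)$. Therefore
\[
G(z)\le C\tau(a)\quad(|z-o|\le3),\qquad|G(x^-)-G(x^+)|\le C\tau(a)/R.
\]
By reflection, $|G(x^-)-G(x^+)|$ is the expected number of visits to $\{x^-,x^+\}$ before the first visit to $\ell$.

Again by reflection, the probability that a walk from $x^-$ reaches $\partial B_R$ without visiting $\ell$ equals $u(x^-)-u(x^+)$, where $u(z)$ is the probability of exiting strictly to the left of $\ell$ from $z$. This difference is at most $C/R$, and the same holds from $x^+$. Combining these bounds gives
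\begin{equation}\label{eq:E}
\Prob_a(\mathcal E)\le C\tau(a)/R.
\end{equation}

Let $V$ count the visits to the four points $o\pm(1,0)$ and $o\pm(3,0)$. Its mean is at most $C\tau(a)$ from $a$, and at most $C\log R$ from any point. The Markov property gives
\begin{equation}\label{eq:V}
\E_aV^4\le C\tau(a)\log^3R.
\end{equation}

\subsection{Repairing the other excursions}

When the noise is small, a path that lingers at $x^-$ can have a very large likelihood ratio. We compare it with a path that lingers at $x^+$ at the same times.

Write $z^*$ for the reflection of $z$ in $\ell$. A \emph{link} is a path of positive length in the interior of $B_R$, from $y$ to $z$ with $y,z\in\{x^-,x^+\}$, that has no other visit to these two points. We assign to it a path in the interior of $B_R$ from $y$ to $z^*$, of the same length, with no intermediate visit to $x^+$.
\begin{enumerate}
\item If the link visits $\ell$, reflect it after its first such visit.
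\item Otherwise $y=z$. Suppose $y=x^-$. If the link has a horizontal step, the first one points left. Make it point right, which shifts the rest of the link by $(2,0)$. If the link has no horizontal step, its first and last steps are opposite. Replace both by steps to the right.
\item If it avoids $\ell$ and $y=z=x^+$, reflect it, apply the second rule, and reverse time.
\end{enumerate}
This assignment is at most $4$-to-$1$. By time reversal, there is a similar assignment of a path from $y^*$ to $z$.

Now let $\omega$ be an excursion, and let $t_1<\dots<t_k$ be its visits to $\{x^-,x^+\}$. If $k\le3$, put $\Phi\omega=\omega$. Otherwise, obtain $\Phi\omega$ by reflecting the part between $t_2$ and $t_{k-1}$ and replacing the first and last links by the two assignments above. The path $\Phi\omega$ has the same endpoints and length as $\omega$, and hence the same probability.

The sets $\{t:\omega_t=x^-\}$ and $\{t:(\Phi\omega)_t=x^+\}$ differ in at most three elements. Writing $W^\pm(w|\omega)$ for the probability of the word $w$ along $\omega$ on $T^\pm$, we therefore have
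\[
W^-(w|\omega)\le\Lambda^3W^+(w|\Phi\omega).
\]

Let $M(\omega')$ be the number of preimages of $\omega'$ in $\mathcal E$. The path $\Phi\omega$ visits $\{x^-,x^+\}$ at most $V(\omega)$ times. For any preimage with $k\ge4$, the times $t_1,t_k$ are the first and last of these visits, and $t_2,t_{k-1}$ are among them. Given these times, there are at most $16$ preimages. Thus $M(\Phi\omega)\le17V(\omega)^2$ for $\omega\in\mathcal E$.

Summing over paths $\omega'$ that end at $b$ gives
\[
A^-_{\mathcal E}(a;b,w)\le\Lambda^3\sum_{\omega'}M(\omega')\Prob_a(\omega')W^+(w|\omega').
\]
By Cauchy--Schwarz, followed by \eqref{eq:E} and \eqref{eq:V},
\[
\sum_{b,w}\frac{(A^-_{\mathcal E})^2}{A^+}
\le\Lambda^6\sum_{\omega'}M(\omega')^2\Prob_a(\omega')
\le17\Lambda^6\,\E_a[V^2\one_{\mathcal E}]
\le C\Lambda^6\tau(a)\frac{\log^{3/2}R}{\sqrt R}.
\]
Insert this in \eqref{eq:chi}. By reflection in $\ell$, the same bound holds with the two tiles exchanged. Bounding the maximum over tiles in \eqref{eq:norm} by their sum proves \eqref{eq:two}. \qed

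\section{Proof of Theorem 2}\label{app:low}

Choose $R$, and then $j_0\ge j_*$, so that
\[
R\le2^{j_0^2},\qquad2^{-j_0}\le\frac\epsilon2,\qquad
\Big(1-\frac{10}{j_0}\Big)\Big(1-\frac1R\Big)^2\log q\ge\log q-\epsilon.
\]
Let $\T$ consist of all $q^{(R-1)^2}$ tiles of side $R$. For $U\in\T$, put
\[
\mu_U=A^U-\bar A,\qquad f_U(T)=\one\{T=U\}-|\T|^{-1}.
\]
These give a finite representation of the form \eqref{eq:flat}.

For a word of length $t$, any two tile kernels have ratio at most $\Lambda^t$. Hence $|\mu_U|\le2(\Lambda^t-1)A^T$ on such words, for every $T$. Since $\tau\ge R^{-2}$,
\[
\|\mu_U\|^2\le4R^2\max_a\E_a\big[(\Lambda^{\text{duration}}-1)^2\big].
\]
The duration has an exponential tail, so the right side tends to zero as $\Lambda\downarrow1$. Choose $\Lambda_0>1$ so that $\Lambda\le\Lambda_0$ implies both $\sum_U\|\mu_U\|^{1/2}\le2^{-10j_0}$ and $C_*R^2\log\Lambda\le\epsilon/2$. Theorem~\ref{thm:seed} now gives the required family. \qed

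\end{document}
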